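\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\sym{\mathcal{S}}
\newcommand\wh{\widehat}
\newcommand\scp[1]{\langle #1\rangle}
\DeclareMathOperator\lspan{span}
\DeclareMathOperator\lin{lin}
\DeclareMathOperator\codim{codim}
\DeclareMathOperator\conv{conv}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}
\newtheorem{Exm}[equation]{Example}

\title[Infeasibility certificates without relative interiors]
{Conic programming: infeasibility certificates without relative interiors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Naldi and Sinn on iterated
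infeasibility certificates for conic programs. An explicit formula for the
final face replaces the usual arguments with relative interiors, and the
bound on the length comes from adding two consecutive linear forms in a
shortest certificate. Two clauses of the original statement are false as
printed. We give counterexamples to both and prove the corrected theorem,
together with its consequences for semidefinite programming.
\end{abstract}

\maketitle

\section{Introduction}

The feasibility problem of conic programming asks whether a convex cone $K$
meets an affine space $L$. A common point certifies a positive answer. A
negative answer is harder to certify, because $K$ and $L$ can be disjoint
and still have distance zero. This happens already for the cone of positive
semidefinite $2\times2$ matrices.

Naldi and Sinn \cite{NS} deal with this by passing to the linear span
$\wh L$ of $L$. Their main result, \cite[Theorem~3.4]{NS}, provides linear
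forms that cut $K$ down, one face at a time, until infeasibility can be read
off by linear algebra. It bounds the number of forms by $1+\dim(L)$, and it
shows that Pataki's nice cones are those for which the forms can always be
taken in the dual cone. Ramana's theorem on the complexity of semidefinite
feasibility follows.

Our proof rests on two observations. First, the last face of the chain is
\[
M=\{b\in K : b+c\in\wh L\text{ for some }c\in K\}.
\]
If the current face $F$ has a point $b$ outside $M$, then the convex set
$b+F+\wh L$ misses the origin, and this produces the next form. Once $M$ is
reached, the identity $a-b=(a+c)-(b+c)$ shows that we have a certificate.
Second, for a nice cone, a step that removes nothing from $\wh L$ can be
merged with the next one by adding the two forms. So a shortest certificate
has at most $\dim(\wh L)$ steps.

\subsection{Main results}
Section~\ref{sec:homog} contains three elementary lemmas. In
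Section~\ref{sec:certs} we prove the main result, Theorem~\ref{thm:main}.
It is \cite[Theorem~3.4]{NS} with two corrections, both of which are
necessary.
\begin{itemize}
\item The last face $F_k$ is claimed in \cite{NS} to lie in the direction
space $\lin(L)$ of $L$. This fails even in linear programming
(Example~\ref{exm:face}). We prove $\wh L\cap\lspan(F_k)\subset\lin(L)$,
which is what certifies infeasibility. Our $F_k$ also satisfies the printed
inclusion whenever any admissible face does.
\item The bound $1+\dim(L)$ is claimed in \cite{NS} for all regular cones.
We prove it for all nice ones. In general there is no bound in terms of
$\dim(L)$, and we prove the sharp bound $\codim(L)-1$ instead
(Example~\ref{exm:long}).
\end{itemize}
Section~\ref{sec:sdp} shows that the applications are unaffected: we obtain
the bound $\min\{d,1+\dim(L)\}$ for $d\times d$ semidefinite programs, and
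Ramana's theorem. All references to \cite{NS} are to the arXiv text, which
we have not compared with the journal version.

\subsection{Previous work}
Descending through a chain of faces is the facial reduction method of
Borwein and Wolkowicz \cite{BW}, and we follow that scheme. It was
simplified by Waki and Muramatsu \cite{WM}, who also treat infeasible
programs, and by Pataki \cite{PatFR}. The shortest treatment we know is that
of Liu and Pataki \cite[Section~2]{LP}, where the bound by the codimension
also appears. It invokes a theorem of the alternative for the relative
interior of a cone, and it identifies the last face through
\cite[Theorem~18.1]{Roc}. That argument does not give the bound $1+\dim(L)$.
For this bound, \cite{NS} adds an analysis of stable infeasibility and a
lemma on dimensions, which is incorrect as stated (Remark~\ref{rem:lemma}).

The proof below needs none of these four tools. The separation statement it
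uses is proved here, from the existence of a nearest point and the
compactness of the sphere. Biduality enters only to translate the definition
of a nice cone into its usual equivalent form.

The ingredients have precedents. Lemmas~\ref{lem:sep} and~\ref{lem:gordan}
and their proofs are classical. The set $M$ is the part of $K$ in the
lineality space of $K+\wh L$. Scott \cite{Scott} describes generated faces
by such lineality spaces in much greater generality, and relates them to
facial reduction. Wang and Wolkowicz \cite{WW} study facial reduction in the
corresponding quotient cone. Adding exposing vectors is a familiar device;
see the survey \cite{DW}. The least number of steps is essentially Sturm's
singularity degree \cite{Sturm}. For the semidefinite cone we recall bounds
by the dimension of the subspace from his work, and we claim no priority in
that case. Our subspace for cones that are not nice is a simplified version
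of the one in \cite{NS}; other characterizations of nice cones are in
\cite{PatNice} and \cite[Section~5]{LP}. The contribution of this note is the
short argument assembled from these pieces, together with the corrections.

\section{Separation and homogenization}\label{sec:homog}

We fix notation, prove the separation lemma, and then describe the face at
which the reduction will stop.

\subsection{Cones and separation}
Let $V$ be a finite-dimensional Euclidean space. For $A\subset V$, we write
$A^\vee$ and $A^\perp$ for the sets of linear forms that are nonnegative on
$A$ and zero on $A$, respectively. Throughout, $K\subset V$ is a
\emph{regular} convex cone: it is closed, contains no line and spans $V$.

A \emph{face} of $K$ is a convex subcone $F$ such that $x,y\in K$ and
$x+y\in F$ imply $x,y\in F$. Since $\lspan(F)=F-F$, a face satisfies
$K\cap\lspan(F)=F$. If $\ell\in F^\vee$, then $F\cap\ker\ell$ is again a
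face of $K$.

The cone $K$ is \emph{nice} if $K^\vee+F^\perp$ is closed for all faces $F$
\cite{PatNice}. The closure of this sum is $(K\cap\lspan(F))^\vee=F^\vee$ by
biduality. So $K$ is nice exactly when, for all faces $F$, every form in
$F^\vee$ agrees on $\lspan(F)$ with a form in $K^\vee$.

\begin{Lem}\label{lem:sep}
Let $A\subset V$ be a nonempty convex set with $0\notin A$. Some linear form
is nonnegative and not identically zero on $A$. If $A$ is closed, some
linear form is positive on $A$.
\end{Lem}

\begin{proof}
If $A$ is closed, let $p\in A$ have least norm. For $a\in A$, the derivative
of $\|p+t(a-p)\|^2$ at $t=0$ is nonnegative, so $\scp{p,a}\geq\|p\|^2>0$.

In general, apply this to $\conv(S)$ for each nonempty finite $S\subset A$.
We get a unit vector $u\in\lspan(A)$ with $\scp{u,\cdot}\geq0$ on $S$. By
compactness of the unit sphere of $\lspan(A)$, one $u$ works for all $S$. It
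is not orthogonal to $A$, because it lies in $\lspan(A)$.
\end{proof}

We will use that a linear form bounded below on a cone is nonnegative on it.
In particular, a form bounded below on a linear space vanishes on it.

\begin{Lem}\label{lem:gordan}
If $W\subset V$ is a linear space with $K\cap W=\{0\}$, then some
$\ell\in W^\perp$ is positive on $K\setminus\{0\}$.
\end{Lem}

\begin{proof}
The convex hull $B$ of the unit vectors of $K$ is compact. It lies in
$K\setminus\{0\}$, since $K$ contains no line. Apply Lemma~\ref{lem:sep} to
the closed convex set $B+W$.
\end{proof}

\subsection{Homogenization}
For an affine space $L\subset V$, put $\wh L=\lspan(L)$ and $\lin(L)=L-L$.
If $0\notin L$, then $L\cap\lin(L)=\emptyset$ and $\dim(\wh L)=1+\dim(L)$.
Every vector of $\wh L\setminus\lin(L)$ is a nonzero multiple of a point of
$L$. Hence
\begin{equation}\label{eq:infty}
K\cap L=(-K)\cap L=\emptyset
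\quad\Longrightarrow\quad K\cap\wh L\subset\lin(L).
\end{equation}
To any linear space $W\subset V$ we attach the convex cone
\[
M=\{b\in K: b+c\in W\text{ for some }c\in K\}.
\]

\begin{Lem}\label{lem:M}
Every face of $K$ containing $K\cap W$ contains $M$. Moreover,
$W\cap\lspan(M)\subset\lspan(K\cap W)$.
\end{Lem}

\begin{proof}
Let $b\in M$, and choose $c\in K$ with $b+c\in K\cap W$. A face containing
$b+c$ contains $b$. If in addition $a\in M$ and $a-b\in W$, then
$a-b=(a+c)-(b+c)$ is a difference of two elements of $K\cap W$.
\end{proof}

\section{Infeasibility certificates}\label{sec:certs}

We first construct the certificates, and then compare the result with its
printed form in \cite{NS}.

\subsection{Facial reduction}
Given a linear space $W\subset V$ and forms $\ell_1,\dots,\ell_k\in V^*$, put
\[
F_0=K,\qquad F_i=F_{i-1}\cap\ker\ell_i,\qquad W_i=W\cap\lspan(F_{i-1}).
\]
Thus $W_1=W$ and $W_i=W_{i-1}\cap\lspan(F_{i-1})$, as in \cite{NS}.

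\begin{Def}
The sequence $\ell_1,\dots,\ell_k$ is \emph{reducing} for $W$ if
$\ell_i\in F_{i-1}^\vee\cap W_i^\perp$ for all $i$. It is \emph{complete} if
it is reducing and $F_k=M$.
\end{Def}

In a reducing sequence, each $F_i$ is a face. If $K\cap W$ lies in
$F_{i-1}$, then it lies in $W_i$, and hence in $F_i$. So induction and
Lemma~\ref{lem:M} give
\begin{equation}\label{eq:inv}
F_i\supset M\supset K\cap W=K\cap W_i .
\end{equation}
In particular, if $0\notin L$, a reducing sequence for $\wh L$ with
$\wh L\cap\lspan(F_k)\subset\lin(L)$ certifies infeasibility: a point of
$K\cap L$ would lie in $L\cap\lin(L)=\emptyset$.

\begin{Thm}\label{thm:main}
Let $K\subset V$ be a regular convex cone and $L\subset V$ an affine space
with $K\cap L=(-K)\cap L=\emptyset$. Put $W=\wh L$. There are
$\ell_1,\dots,\ell_k\in V^*$ such that
\begin{enumerate}
\item $k\leq\codim(L)-1$, and $k=1$ if $K\cap\wh L=\{0\}$;
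\item $\ell_i\in F_{i-1}^\vee$, and $\ell_i$ vanishes on $W_i$;
\item $F_0\supsetneq F_1\supsetneq\dots\supsetneq F_k$;
\item $F_i\supset K\cap W_i=K\cap\wh L$;
\item $F_k$ is the smallest face containing $K\cap\wh L$, and
$\wh L\cap\lspan(F_k)\subset\lin(L)$.
\end{enumerate}
If $K$ is nice, we can require in addition that $k\leq1+\dim(L)$ and that
all $\ell_i$ lie in $K^\vee$. If $K$ is not nice, there is a linear space
for which every complete sequence has a member outside $K^\vee$.
\end{Thm}

\begin{proof}
Every complete sequence satisfies (2), (4) and (5), by \eqref{eq:inv},
Lemma~\ref{lem:M} and \eqref{eq:infty}. If $K\cap W=\{0\}$, the form of
Lemma~\ref{lem:gordan} is a complete sequence with all the required
properties. So in the first two steps we assume $K\cap W\neq\{0\}$.

\smallskip
\emph{Existence.} Suppose that $\ell_1,\dots,\ell_{i-1}$ is reducing but not
complete, and pick $b\in F_{i-1}\setminus M$. By the definition of $M$,
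\[
0\notin b+F_{i-1}+W.
\]
Lemma~\ref{lem:sep} gives a form $\ell_i$ that is nonnegative and not
identically zero on this set. Hence $\ell_i$ vanishes on $W$, and it is
nonnegative and not identically zero on $F_{i-1}$. The extended sequence is
reducing, and $W+\lspan(F_i)$ is strictly smaller than $W+\lspan(F_{i-1})$,
because $\ell_i$ vanishes on the first space only. Starting from the empty
sequence, we therefore reach a complete sequence satisfying (3) in at most
$\codim(W)=\codim(L)-1$ steps.

\smallskip
\emph{Nice cones.} Replace each $\ell_i$ by a form in $K^\vee$ that agrees
with it on $\lspan(F_{i-1})$. This space contains $W_i$, so the sequence
stays complete. Now take a shortest complete sequence in $K^\vee$. It
satisfies (1), and also (3), since a form with $F_i=F_{i-1}$ could be
deleted.

Suppose that $W_i=W_{i+1}$ for some $i<k$. Then
$\ell_i+\ell_{i+1}\in K^\vee$ vanishes on $W_i$. Its zero set in $F_{i-1}$ is
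$F_{i+1}$, because both summands are nonnegative on $K$. Replacing the two
forms by their sum gives a shorter complete sequence, a contradiction. So
\[
W=W_1\supsetneq W_2\supsetneq\dots\supsetneq W_k\supset K\cap W\neq\{0\},
\]
and $k\leq\dim(W)=1+\dim(L)$.

\smallskip
\emph{Cones that are not nice.} Take a face $E$ and a form $f\in E^\vee$
that agrees on $\lspan(E)$ with no form in $K^\vee$. Then $f$ is not zero on
$E$, so $f(e)=1$ for some $e\in E$. We now put $W=\lspan(E)\cap\ker f$. Since
$K\cap W=E\cap\ker f$ is a face, it contains $M$, and so $e\notin M$.

Any $\ell\in K^\vee\cap W^\perp$ equals $\ell(e)f$ on $\lspan(E)$. The choice
of $f$ excludes $\ell(e)>0$, so $\ell$ vanishes on $E$. By induction, a
reducing sequence in $K^\vee$ has $W_i=W$ and $F_i\supset E$ for all $i$.
Thus $e\in F_k$, and the sequence is not complete.
\end{proof}

\begin{Rem}
The existence step works for every linear space $W$, so the last assertion
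of the theorem is not vacuous. The vanishing of $\ell_i$ on $W_i$ and the
minimality of $F_k$ are not listed in \cite[Theorem~3.4]{NS}, but they belong
to the construction in its proof, and we have read its last assertion
accordingly. The vanishing is what allows (4) to be checked by linear
algebra. The hypothesis $\codim(L)\geq2$ of \cite{NS} is not needed.
\end{Rem}

\subsection{Necessity of the corrections}
The printed theorem asserts $F_k\subset\lin(L)$ and $k\leq1+\dim(L)$ for all
regular cones. The following counterexamples use only its conditions
$\ell_i\in F_{i-1}^\vee$ and $F_i\supset K\cap\wh L$.

\begin{Exm}\label{exm:face}
Let $K=\R_+^4$ and $L=\{(t,t,1,-1):t\in\R\}$. Neither $K$ nor $-K$ meets
$L$, and $K\cap\wh L$ is the ray through $(1,1,0,0)$. Every face containing
this ray contains $(1,0,0,0)\notin\lin(L)$. So $F_k\subset\lin(L)$ is
impossible.
\end{Exm}

On the other hand, if some face containing $K\cap\wh L$ lies in $\lin(L)$,
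then so does the smallest one. Theorem~\ref{thm:main} therefore gives the
printed inclusion in every case in which it can hold.

\begin{Exm}\label{exm:long}
Let $m\geq2$, and let $V$ have an orthonormal basis $e_0,\dots,e_m$ with
coordinates $x_0,\dots,x_m$. For $2\leq j\leq m$, let $B_j$ be the closed
ball in $\lspan(e_1,\dots,e_j)$ with center $e_j$ and radius $1$. Each $B_j$
contains the origin. Put
\[
K_1=\R_+e_0,\qquad K_j=\R_+(e_0+B_2+\dots+B_j),\qquad L=e_1+\R e_0 .
\]
The cone $K=K_m$ is regular, being the cone over a convex body. For
$j\geq2$, the form $x_j$ is nonnegative on $K_j$ and has zero set $K_{j-1}$
there. Hence $K\cap\wh L=K_1\subset\lin(L)$, and neither $K$ nor $-K$
meets $L$.

Let $j\geq2$, and let $\ell\in K_j^\vee$ vanish at $e_0$. Then $\ell$ is
nonnegative on $B_j$, so it is a multiple of $x_j$ on $\lspan(K_j)$. Its
zero set in $K_j$ is therefore $K_j$ or $K_{j-1}$. Since all $F_i$ contain
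$e_0$, we get $F_k=K_j$ for some $j\geq m-k$. Both the printed and the
corrected condition (5) force $j=1$. So $k\geq m-1=\codim(L)-1$, whereas
$1+\dim(L)=2$. The printed bound fails for $m\geq4$, and the bound in
Theorem~\ref{thm:main}(1) is attained.
\end{Exm}

\begin{Rem}\label{rem:lemma}
The bound in \cite{NS} is derived from \cite[Lemma~3.2]{NS}. That lemma
claims that if a supporting hyperplane $H$ contains a linear space $W$, and
$K\cap W$ lies in the relative boundary of $K\cap H$, then
$W\not\subset\lspan(K\cap H)$. A counterexample is $K=\R_+^3$,
$W=\R(1,0,0)$ and $H=\{x_3=0\}$. So even for a nice cone the spaces $W_i$
need not decrease along an arbitrary sequence, which is why we take a
shortest one.
\end{Rem}

\section{Certificates for semidefinite programs}\label{sec:sdp}

We now specialize to the space $\sym^d$ of real symmetric $d\times d$
matrices, with the trace inner product, and its cone $\sym^d_+$ of positive
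semidefinite matrices. For an affine space $L\subset\sym^d$, put
\[
V=\sym^d\oplus\R,\qquad K=\sym^d_+\times\R_+,\qquad L'=L\times\{1\}.
\]
Then $(-K)\cap L'=\emptyset$, and $K$ meets $L'$ exactly when $\sym^d_+$
meets $L$. The inner product identifies $K^\vee$ with $K$.

\begin{Cor}[cf.\ {\cite[Corollary~4.6]{NS}}]\label{cor:sdp}
If $\sym^d_+\cap L=\emptyset$, there are $k\leq\min\{d,1+\dim(L)\}$ forms
$\ell_i=(C_i,c_i)\in K$ that satisfy conditions (2)--(5) of
Theorem~\ref{thm:main} for $L'$, with $F_i=K\cap\ker\ell_i$.
\end{Cor}

\begin{proof}
After an orthogonal change of basis in $\R^d$, a face of $K$ has the form
$(\sym^r_+\oplus0)\times\R_+^s$ with $0\leq r\leq d$ and $s\in\{0,1\}$; see
\cite[Section~II.12]{Bar}. If $(C,c)$ is nonnegative on this face, then the
leading $r\times r$ block of $C$ is positive semidefinite, and $c\geq0$ if
$s=1$. Setting all other entries to zero gives an element of $K$ with the
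same restriction to the face. So $K$ is nice, and Theorem~\ref{thm:main}
gives $k\leq1+\dim(L)$ forms in $K$.

The number $r+s$ starts at $d+1$ and drops at every step. Either it stays
positive and $k\leq d$, or $K\cap\wh{L'}=\{0\}$ and $k=1$. Finally, replace
$\ell_i$ by $\ell_1+\dots+\ell_i$. This form vanishes on $W_i$, and its zero
set in $K$ is $F_i$.
\end{proof}

\subsection{Membership in co-NP$_\R$}
These certificates can be checked by Gaussian elimination.

\begin{Thm}[Ramana \cite{Ram}]
In the Blum--Shub--Smale model, semidefinite feasibility belongs to
$\mathrm{NP}_\R\cap\text{\rm co-NP}_\R$.
\end{Thm}

\begin{proof}
Let $L=A_0+\lspan(A_1,\dots,A_n)$. Symmetric Gaussian elimination tests
positive semidefiniteness in $O(d^3)$ operations. So a point of
$\sym^d_+\cap L$ certifies feasibility in polynomial time.

For infeasibility, the verifier receives pairs $(C_i,c_i)$ for
$1\leq i\leq k\leq d$. It computes bases of the spaces
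\[
U_1=\wh{L'},\qquad U_{i+1}=\{(X,t)\in\wh{L'}: C_iX=0,\ c_it=0\}.
\]
It accepts if each $(C_i,c_i)$ lies in $K$ and is orthogonal to $U_i$, and
if $t$ vanishes on $U_{k+1}$. This takes polynomially many operations.

For $C,X\in\sym^d_+$, we have $\scp{C,X}=0$ if and only if $CX=0$. So if the
verifier accepts and $X\in\sym^d_+\cap L$, then $(X,1)$ lies in every $U_i$
by induction, contradicting the last test. Conversely, let
$\sym^d_+\cap L=\emptyset$. The pairs of Corollary~\ref{cor:sdp} have
$\lspan(F_i)=\{(X,t):C_iX=0,\ c_it=0\}$. Hence $U_i=W_i$, and the verifier
accepts by conditions (2) and (5).
\end{proof}

\end{document}
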